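\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf The Optimal Termination Time of Conjugate Gradients over a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate gradient method minimizes a strongly convex quadratic in at most as many steps as the Hessian has distinct eigenvalues. We determine what this count becomes when the objective is divided among the agents of a network, each of which evaluates one gradient and contacts its neighbors once per round. On every connected graph of diameter $D$, and for every spectrum with multiplicities $w_1,\dots,w_m$, the optimal number of rounds is $\Theta(D+\sum_j\min\{w_j,D\})$. We attain this bound with a randomized distributed conjugate gradient method that needs no step-size tuning and stores $O(\log(D+1))$ vectors per agent. In dimension $n$ it terminates within $n+20D$ rounds, whereas gradient-span methods need $\Omega(nD)$ rounds in the worst case. The lower bound holds for almost every instance with the given spectrum. It covers all randomized algorithms, even those that know the spectrum and have unlimited memory and message size. Randomness is essential: the deterministic complexity is $\Theta(D+\min\{n,mD\})$.
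\end{abstract}

\section{Introduction}

State estimation in sensor networks, regression on partitioned data, and the Newton steps of multi-agent control all require a group of agents to minimize a sum of privately held quadratics. On a single machine, the standard tool is the conjugate gradient (CG) method \cite{HS}. It stores a few vectors and requires no tuning. It returns the exact minimizer after at most $m\le n$ steps, where $n$ is the dimension and $m$ is the number of distinct eigenvalues of the Hessian.

Shorinwa and Schwager \cite{SS} sought to bring this method to networks in which agents communicate only with their neighbors. Their algorithm, DC-Grad, tracks the average of locally computed conjugate directions. It has no termination guarantee, and in their experiments it behaves almost exactly like gradient tracking. One can recover termination by summing over the whole network at every step, but this takes order $mD$ rounds on a graph of diameter $D$. One can also send the Hessian column by column to one agent, which takes $O(n+D)$ rounds but order $n^2$ memory. This leaves a basic question: how many rounds does finite termination cost on a network, and can that cost be met with short recurrences?

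We answer the question for every graph and every spectrum. Up to constant factors and one crossing of the network, an eigenvalue of multiplicity $w$ costs $\min\{w,D\}$ rounds. The table gives the worst-case number of rounds for a fixed graph and a fixed spectrum, with absolute constants.

\begin{center}
\begin{tabular}{ll}
\toprule
Class of algorithms & Rounds needed for the exact minimizer\\
\midrule
Span methods (Definition~\ref{def:span}) & $\Theta(mD)$\\
Deterministic algorithms & $\Theta(D+\min\{n,mD\})$\\
Randomized algorithms & $\Theta\bigl(D+\sum_j\min\{w_j,D\}\bigr)$\\
\bottomrule
\end{tabular}
\end{center}

The last row is our main result. The algorithm that attains it keeps order $D$ search directions in transit and completes one new conjugate direction in every round. It terminates within $n+20D$ rounds, and $n+D$ rounds are necessary in the worst case. The $n$-step property of CG therefore survives on every network at a purely additive cost.

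The lower bound is the harder half. It must hold when the algorithm knows the eigenvalues and makes many more queries than any eigenspace has dimensions. We divide the spectrum into four parts and show that any three of them conceal the eigenspaces of the fourth.

Like the classical termination theorem, our results concern quadratic objectives in exact arithmetic. The algorithm uses a spanning tree of a static network.

\section{Related Work}

Gradient tracking \cite{NOS} and accelerated gossip methods \cite{Scaman,KSR} converge linearly, at rates governed by condition numbers. Building on \cite{AS}, Scaman et al.\ \cite{Scaman} prove that span methods need $\Omega(D\sqrt\kappa\log(1/\epsilon))$ rounds in unbounded dimension, where $\kappa$ is the condition number of the sum. Distributed versions of exact CG perform a global summation in each iteration \cite{ZX,EF}. Pipelined CG \cite{GV,CCV} overlaps the summation of inner products with matrix-vector products. In our setting the matrix-vector product is itself a global sum, so this overlap does not remove the factor $D$.

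The recurrence that we distribute is classical. It is block CG \cite{OLeary} in the one-vector-at-a-time form of band Lanczos \cite{Ruhe}. Generic blocks of size $b$ are known to shorten termination to about $n/b$ steps \cite{Kaltofen,Bhaya}, and Chen et al.\ \cite{CHLZ} analyze the addition of Gaussian columns to a single right-hand side. Letting two streams of data move in opposite directions is an idea from systolic arrays \cite{Kung}. Our algorithmic contribution is to run this recurrence at one direction per round on an arbitrary graph, with logarithmically many vectors per agent.

The optimality of CG among deterministic algorithms follows from Nemirovsky's resisting oracle \cite{Nem}. We obtain the first two rows of the table by combining that argument with the construction of \cite{AS,Scaman}. The randomized lower bounds that we know of either use a particular random spectrum \cite{BHSW} or use dimensions much larger than the number of queries \cite{Chewi,DEM,Shamir}. For example, the bound in \cite[Lemma~A.9]{NDDG} for $q$ batches of $D$ queries uses dimension of order $q^2D$. For exact solution, ours applies in dimension of order $qD$ and with prescribed eigenvalues. We know of no earlier randomized bound that covers every spectrum, even on a single machine. The description of an adaptive algorithm's vectors by polynomials, which we use, comes from \cite{Chewi}.

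\section{Notation and Preliminaries}

We write $\Sym$ for the symmetric $n\times n$ matrices with the Frobenius inner product. The $N\ge2$ agents are the vertices of a connected undirected graph of diameter $D$, which they know.

\begin{definition}[Algorithm]
In each round, every agent reads the messages sent by its neighbors in the previous round, evaluates its own gradient at one point, and sends messages. After round $T$, every agent outputs a vector. All choices are measurable functions of the agent's observations and of a shared random seed. Memory, computation, and message size are unrestricted.
\end{definition}

\begin{definition}[Span Method]\label{def:span}
A span method is an algorithm in which every vector that an agent queries, sends, or outputs is a linear combination of gradients it has evaluated and vectors it has received. The coefficients are arbitrary.
\end{definition}

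DC-Grad, gradient tracking, and CG are span methods when started from zero. When we count the memory of our own algorithm, we include messages in transit. Incoming vectors that are only needed through their sum are added on arrival, as in a consensus step.

\section{Problem Formulation and the Centralized Recurrence}

The agents solve
\begin{equation}\label{eq:problem}
\underset{x\in\R^n}{\text{minimize}}\quad F(x)=\sum_{i=1}^N f_i(x),\qquad f_i(x)=\tfrac12x^\T H_ix-c_i^\T x,
\end{equation}
where $H_i\in\Sym$. Put $H=\sum_iH_i$ and $c=\sum_ic_i$.

\begin{assumption}
The matrix $H$ is positive definite.
\end{assumption}

The minimizer is $x^\star=H^{-1}c$. Let $\lambda_1,\dots,\lambda_m$ be the distinct eigenvalues of $H$, with multiplicities $w_j$, eigenspaces $E_j$, and orthogonal projectors $P_j$. Define
\[
n_r=\sum_{j=1}^m\min\{w_j,r\},
\]
so that $n_1=m$ and $n_r\le n$.

Fix a bandwidth $b\ge2$. The \emph{seeds} are $y_1=c$ and independent standard Gaussian vectors $y_2,\dots,y_b$. Starting from $x^{(0)}=0$, define for $t,k\ge1$
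\begin{align}
v_t&=y_t-\sum_{j=t-2b}^{t-1}\frac{v_j^\T y_t}{\|v_j\|^2}\,v_j, & y_{t+b}&=Hv_t,\label{eq:v}\\
s_k&=v_k-\sum_{j=k-b}^{k-1}\frac{s_j^\T y_{k+b}}{\sigma_j}\,s_j, & \sigma_k&=s_k^\T y_{k+b},\label{eq:s}\\
x^{(k)}&=x^{(k-1)}+\frac{c^\T s_k}{\sigma_k}\,s_k.\label{eq:x}
\end{align}
Terms with a nonpositive index or a zero denominator are omitted. The $s_k$ are the conjugate directions. The useful feature of this recurrence is that the product $Hv_t$ is not needed until $v_{t+b}$ is formed.

\section{Distributed Conjugate Gradient Method}

Fix a breadth-first spanning tree of height $h$, so that $D/2\le h\le D$. Fix also a path $o_0,\dots,o_h$ from the root $o_0$ to a deepest leaf, which we call the \emph{spine}. Set
\[
J=\lceil\log_2(h+1)\rceil,\qquad \ell=2^J-1,\qquad b=4\ell .
\]
Then $h\le\ell<2h$ and $2D\le b\le8D$.

A direct implementation of \eqref{eq:v}--\eqref{eq:x} stores order $D$ vectors at a single agent, for two reasons. First, the recurrence refers to the last $2b$ vectors. We keep these vectors moving along the spine, where each new vector meets all of them in one pass. Second, shallow agents finish their products $H_iv_t$ early and would have to hold them while waiting for deep agents. We instead let products climb the tree at two different speeds, so that they merge on the way.

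To give the products room to merge, extend the tree above its root by a path of virtual vertices at depths $-1,\dots,-\ell$. The vertex at depth $-p$ is hosted by $o_p$ if $p\le h$, and by $o_{2h-p}$ otherwise. Adjacent vertices have adjacent hosts.

\medskip
\noindent\textbf{Algorithm 1.}
In round $1$, each agent evaluates and stores $\nabla f_i(0)=-c_i$. The sum $c$ is collected and stored at the root, and reaches $o_h$ in round $2h+1$. From here on, \emph{time} $t$ means round $t+3h$. The following four procedures run concurrently.
\begin{enumerate}
\item \emph{Broadcast.} At time $t\ge1$, the root sends $v_t$ and its latest iterate down the tree. An agent $i$ at depth $d$ receives them at time $t+d$ and computes $H_iv_t=\nabla f_i(v_t)-\nabla f_i(0)$.
\item \emph{Summation.} This product climbs the extended tree in stages $j=0,\dots,J-1$. If binary digit $j$ of $d$ is $1$, then in stage $j$ it climbs $2^{j+1}$ edges at one round per edge. Otherwise it climbs $2^j$ edges at three rounds per edge. Products at the same vertex with the same stage, speed, and waiting time are added. The sum that reaches the top is sent down the spine to $o_h$ and becomes $y_{t+b}$.
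\item \emph{Storage.} At time $t$, the root creates the record $R_t=(v_t,s_{t-b},\sigma_{t-b})$. The record travels back and forth along the spine, one edge per round, for $2b$ rounds. Each agent it visits keeps a copy for one further round.
\item \emph{Conjugation.} The vector $y_t$ leaves $o_h$ at time $t-h$ and climbs the spine at one edge per round. Agent $o_h$ generates the random seeds. The vector carries the two partial sums for $v_t$ and $s_{t-b}$, and each term of \eqref{eq:v} and \eqref{eq:s} is added once, where the corresponding record is met. At time $t$, the root completes $R_t$ and, if $t>b$, computes $x^{(t-b)}$.
\end{enumerate}
Each agent outputs the latest iterate it has received.

\section{Convergence Analysis}

Let $\K_k=\spn(v_1,\dots,v_k)$ and $Y=[y_1,\dots,y_b]$. The first lemma collects the properties of the recurrence, and the second shows that the network executes it.

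\begin{lemma}\label{lem:rec}
The iterate $x^{(k)}$ minimizes $F$ over $\K_k$, and $\K_{qb}$ is the column space of $[Y,HY,\dots,H^{q-1}Y]$. With probability one, $x^{(k)}=x^\star$ for all $k\ge b\lceil n_b/b\rceil$.
\end{lemma}

\begin{lemma}\label{lem:net}
Algorithm~1 delivers $x^{(k)}$ to every agent by round $k+b+4h$. Each agent stores $O(J)$ vectors, and each message contains $O(J)$ vectors.
\end{lemma}

The proofs are in Appendices~A and~B.

\begin{theorem}[Termination]\label{thm:upper}
For every graph and every instance of \eqref{eq:problem}, Algorithm~1 uses $O(n\log(D+1))$ scalars per agent and per message. With probability one, every agent holds $x^\star$ after
\[
n_{8D}+20D\ \le\ \min\{n,\,8n_D\}+20D
\]
rounds. For every $q$, after $(8q+12)D$ rounds each agent holds a point whose objective value is at most that of the $q$th centralized CG iterate started from zero.
\end{theorem}

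\begin{proof}
By Lemmas~\ref{lem:rec} and~\ref{lem:net}, termination occurs by round $n_b+2b+4h$. The $q$th CG iterate lies in $\spn(c,\dots,H^{q-1}c)\subseteq\K_{qb}$, and $x^{(qb)}$ is delivered by round $(q+1)b+4h$. Now use $b\le8D$ and $h\le D$.
\end{proof}

For the lower bound, fix positive eigenvalues and their multiplicities. Let $\Orb\subset\Sym$ be the compact manifold of matrices with this spectrum, and let $\mu$ be its orthogonally invariant probability measure. We parametrize the instances with $H\in\Orb$ by $(H,H_2,\dots,H_N,c_1,\dots,c_N)$. The \emph{reference measure} on them is the product of $\mu$ and Lebesgue measure. It does not depend on which $H_i$ is omitted.

\begin{theorem}[Optimality for Every Spectrum]\label{thm:lower}
Fix any graph, any positive spectrum, and any distribution of instances that has a density with respect to the reference measure. If
\[
T\le\frac{D+n_D}{65},
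\]
then
\[
\lim_{\epsilon\to0}\ \sup\ \Pr\bigl[\text{every output is within distance $\epsilon$ of }x^\star\bigr]=0,
\]
where the supremum is over all randomized $T$-round algorithms. In particular, every such algorithm finds $x^\star$ at all agents with probability zero.
\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

The algorithm in Theorem~\ref{thm:lower} may depend on the spectrum, the distribution, and $\epsilon$. The distribution may be supported on instances in which every $H_i$ is positive definite and arbitrarily close to $H/N$. Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the complexity is $\Theta(D+n_D)$, both for exact solution and for all sufficiently small tolerances.

The last theorem shows that the coefficient of $n$ in Theorem~\ref{thm:upper} is sharp, and that the random seeds cannot be avoided.

\begin{theorem}[Sharpness and the Role of Randomness]\label{thm:other}
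On every graph, the following statements hold.
\begin{enumerate}
\item[(a)] If $(H_i,c_i)_{i\le N}$ has a Lebesgue density and $T<n+D$, then every $T$-round algorithm finds $x^\star$ at all agents with probability zero.
\item[(b)] Fix a positive spectrum, and consider the instances with that spectrum and convex $f_i$. The optimal worst-case number of rounds for exact solution is $\Theta(mD)$ among span methods, and $\Theta(D+\min\{n,mD\})$ among deterministic algorithms.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~D.
\end{proof}

\section{Examples}

\subsection{Distributed State Estimation}

Suppose that agent $i$ has an observation matrix $C_i$ and that the state has an isotropic prior, so that $H=\gamma I+\sum_iC_i^\T C_i$ with $\gamma>0$. If the observations have joint rank $r$, then $n_{8D}\le r+8D$. Algorithm~1 therefore terminates within $r+28D$ rounds, without knowing $r$ and regardless of conditioning. If the $r$ eigenvalues above $\gamma$ are distinct and $n\ge rD$, then every span method and every deterministic algorithm needs $\Omega(rD)$ rounds on some instance with the same spectrum.

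\subsection{Approximate Solutions and Nonlinear Objectives}

The last statement of Theorem~\ref{thm:upper} and the Chebyshev bound for CG give relative error $\epsilon$ in the $H$-norm after $O(D\sqrt\kappa\log(2/\epsilon))$ rounds, where $\kappa$ is the condition number of $H$. Thus Algorithm~1 also attains the rate of \cite{Scaman}, without knowing $\kappa$. By Lemma~\ref{lem:rec}, the finer bounds of \cite{CHLZ} for spectra with outliers apply to its iterates as well.

For a smooth, strongly convex sum whose agents can evaluate local Hessian-vector products, each Newton step is an instance of \eqref{eq:problem}. It can therefore be computed in $n+20D$ rounds without any agent storing a matrix.

\section{Conclusion}

Finite termination on a network costs $\Theta(D+\sum_j\min\{w_j,D\})$ rounds, and a conjugate gradient method with nearly linear memory attains this cost. Three questions remain open. The tolerance in Theorem~\ref{thm:lower} comes from a compactness argument, so we do not determine the complexity of a given spectrum at a prescribed moderate accuracy. We have not analyzed rounding errors. We also do not know whether the factor $\log(D+1)$ in the memory bound is necessary.

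\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:rec}}

By \eqref{eq:v} and \eqref{eq:s}, the space $\K_k$ is spanned by $y_1,\dots,y_k$ and also by $s_1,\dots,s_k$. Hence $\K_{k+b}=\K_b+H\K_k$, which gives the description of $\K_{qb}$.

The $v_t$ are orthogonal, by induction on $t$. For $j<t-2b$ we have $v_j^\T y_t=(Hv_j)^\T v_{t-b}=0$, because $Hv_j\in\K_{j+b}$. Thus \eqref{eq:v} is a full Gram--Schmidt step. Similarly, $s_j^\T Hv_k=0$ for $j<k-b$. Thus \eqref{eq:s} is a full Gram--Schmidt step in the $H$-inner product, and $\sigma_k=s_k^\T Hs_k$. It follows that \eqref{eq:x} minimizes $F$ over $\K_k$.

Let $q=\lceil n_b/b\rceil$. It remains to show that $x^\star\in\K_{qb}$ almost surely. Let $I=\{j:P_jc\ne0\}$. If $|I|\le q$, then $x^\star\in\spn(c,\dots,H^{q-1}c)$ and we are done. So assume $|I|>q$.

Put $w_j'=\min\{w_j,b\}$ for $j\in I$, and $w_j'=\min\{w_j,b-1\}$ otherwise. The smallest $H$-invariant subspace containing the seeds contains $x^\star$ and $\K_{qb}$. Its dimension is at most $n'=\sum_jw_j'\le qb$. It therefore suffices to prove that $\dim\K_{qb}\ge n'$ almost surely. This holds whenever a certain polynomial in $y_2,\dots,y_b$ is nonzero, so one example is enough.

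Choose $w_j'$ independent vectors in each $E_j$, including $P_jc$ when $j\in I$. At most $q$ indices have $w_j'=b$, and they all lie in $I$. Choose a set $I'\subseteq I$ of size $q$ that contains them, and remove the vectors $P_jc$ with $j\in I'$. At most $q(b-1)$ vectors remain, with at most $b-1$ in each eigenspace. List them by eigenvalue and deal them cyclically into $b-1$ piles. Each pile has at most $q$ vectors, with distinct eigenvalues.

Let $y_2,\dots,y_b$ be the sums of the piles. By polynomial interpolation, $\K_{qb}$ contains every vector in every pile. These vectors span an invariant subspace, modulo which $c$ equals $\sum_{j\in I'}P_jc$. Interpolating again shows that $\K_{qb}$ also contains the $q$ removed vectors. \qed

\subsection{Proof of Lemma~\ref{lem:net}}

\emph{Summation.} Consider the product $H_iv_t$ of an agent at depth $d$. We claim that it begins stage $j$ at depth
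\[
d_j=2^j\lfloor d/2^j\rfloor-2^j+1\qquad\text{at time}\qquad t+d_j+4(2^j-1).
\]
This holds for $j=0$. The difference $d_j-d_{j+1}$ is $2^{j+1}$ if digit $j$ of $d$ is $1$, and $2^j$ otherwise, as the procedure requires. In both cases, stage $j$ increases time minus depth by $4\cdot2^j$. This proves the claim, including the final position $j=J$.

Since $d<2^J$, all products with $v_t$ reach depth $-\ell$ at the same time $t+3\ell$. The host of that vertex is $\ell-h$ edges from $o_h$. Hence $y_{t+b}=Hv_t$ reaches $o_h$ at time $t+b-h$, as required.

We next check that the additions on the way are legitimate. During stage $j$, a product lies at a depth in $(d_{j+1},d_{j+1}+2^{j+1}]$, and $d_{j+1}\equiv1\pmod{2^{j+1}}$. Its position and stage therefore determine $d_{j+1}$, and hence all digits of $d$ above digit $j$. Its speed determines digit $j$. Together with its waiting time, these data determine its remaining route and the time at which it reaches the top. Products that are added thus belong to the same $v_t$ and have the same future. In each stage a vertex needs one register for the fast speed and three for the slow speed. Each agent hosts at most three vertices, so $O(J)$ vectors suffice.

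\emph{Conjugation.} Apart from $y_t$ itself, the computation of $v_t$ and $s_{t-b}$ needs only the records $R_j$ with $1\le t-j\le2b$. Write $t-j=2hr+2p+\iota$, with integers $r\ge0$, $0\le p<h$, and $\iota\in\{0,1\}$. The record $R_j$ visits $o_p$ at time $j+2hr+p=t-p-\iota$. It is therefore available there when $y_t$ passes at time $t-p$. Induction on $t$ shows that the root computes \eqref{eq:v}--\eqref{eq:x} correctly.

The live records have at most $2b+2$ consecutive ages, and their route visits each agent at most twice in each period of $2h$ rounds. Since $b<8h$, each agent holds $O(1)$ records. The remaining streams add $O(1)$ vectors per agent. Finally, $x^{(k)}$ is computed at time $k+b$ and reaches all agents by time $k+b+h$, which is round $k+b+4h$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Number the agents so that agents $1$ and $2$ are at distance $D$. By fixing the random seed, we may restrict attention to deterministic algorithms. By approximation in total variation, we may assume that the density is bounded and has compact support.

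If $T\le D$, the output of agent $1$ does not depend on $c_2$. Success then confines $c_2$ to a set of volume $O(\epsilon^n)$, and the theorem follows. So assume $T>D$, and put $q=2\lceil T/D\rceil+1$. Then $qD\le5T$ and $n_D>60T+4D$. In particular, $qD\le n$.

Give the index $j$ the weight $\min\{w_j,D\}$. Divide the indices into four groups $I_1,\dots,I_4$ by assigning each in turn to the lightest group. The group weights differ by at most $D$, so
\begin{equation}\label{eq:groups}
\sum_{j\in I_a}\min\{w_j,D\}\ \ge\ \frac{n_D}{4}-D\ >\ 3qD\qquad(a=1,\dots,4).
\end{equation}
Let $\Pi_a=\sum_{j\in I_a}P_j$, and let $E^a$ be its range. These depend analytically on $H\in\Orb$.

For a subspace $Q\subseteq\R^n$, let $\Sym_Q=\{X\in\Sym:XQ=0\}$. We identify the restriction $H|_Q$ with the component of $H$ orthogonal to $\Sym_Q$. Let $\Orb_Q$ be the open set of $H\in\Orb$ for which all four $\Pi_a$ are injective on $Q$.

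\subsubsection*{Perturbations that preserve the spectrum and the answers}

\begin{lemma}\label{lem:tangent}
The map $H\mapsto H|_Q$ is a submersion on $\Orb_Q$, so its fibers there are analytic manifolds. For every $H\in\Orb_Q$, every group $a$, every $e\in E^a$, and every $\zeta\perp Q+E^a$, the fiber through $H$ has a tangent vector $X$ with $\Pi_aX=e\zeta^\T$.
\end{lemma}

\begin{proof}
The tangent space of $\Orb$ at $H$ consists of the $X\in\S_{}\!\!\!\!\!\;\,\Sym$ whose diagonal blocks $P_jXP_j$ all vanish. Since $\Pi_{a'}$ is injective on $Q$, every vector can be moved into $Q^\perp$ by adding an element of $E^{a'}$. This holds for each group $a'$.

Take $g,g'\in E_k$ and two distinct groups $a',a''$ that do not contain $k$. Choose $\xi\in(g+E^{a'})\cap Q^\perp$ and $\xi'\in(g'+E^{a''})\cap Q^\perp$. Then
\begin{equation}\label{eq:fix}
\xi\xi'^\T+\xi'\xi^\T\in\Sym_Q ,
\end{equation}
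and its only nonzero diagonal block is $gg'^\T+g'g^\T$, in position $k$. Hence elements of $\Sym_Q$ can have arbitrary diagonal blocks. This means that $\Sym_Q$ and the tangent space of $\Orb$ together span $\Sym$, which is the submersion property. The tangent space of the fiber is their intersection.

For the second statement, choose $\xi\in Q^\perp$ with $\Pi_a\xi=e$, and let $X_1=\xi\zeta^\T+\zeta\xi^\T\in\Sym_Q$. Then $\Pi_aX_1=e\zeta^\T$, and the diagonal blocks of $X_1$ in group $a$ vanish. Cancel each remaining diagonal block $k\notin I_a$ with matrices \eqref{eq:fix}, using the two groups other than $a$ and the group of $k$. These corrections are annihilated by $\Pi_a$.
\end{proof}

In local coordinates adapted to this submersion, $\mu$ factors on $\Orb_Q$ as $dB\,\mu_{Q,B}(dH)$. Here $B=H|_Q$, and $\mu_{Q,B}$ has a smooth positive density on the fiber. The same coordinates give two further facts.
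\begin{enumerate}
\item[(F1)] If $Q\subseteq Q_+$, then on $\Orb_{Q_+}$ we have $\mu_{Q,B}=\int\mu_{Q_+,B_+}\,dB_+$, where $B_+$ ranges over the extensions of $B$.
\item[(F2)] If $\varphi(H,Q)$ is continuous and compactly supported in $\{H\in\Orb_Q\}$, then $\int\varphi\,d\mu_{Q,B}$ is continuous in $(Q,B)$. The same holds if $\varphi$ has further parameters.
\end{enumerate}

\subsubsection*{An invariant preserved by a batch of queries}

Fix $c\ne0$. For a pair $(H,Q)$, put $B=H|_Q$ and $V=\R c+Q+BQ$. We say that $(H,Q)$ is \emph{good at depth} $t$ if:
\begin{enumerate}
\item[(G1)] all four $\Pi_a$ are injective on $V$;
\item[(G2)] some linear map $S:V\to Q$ satisfies $SB=\mathrm{id}_Q$, $Sc=0$, and $S^{t+1}=0$.
\end{enumerate}
Condition (G1) says that no known vector misses a whole group of eigenspaces. Condition (G2) says that the known vectors behave like polynomials of degree at most $t$, with $B$ acting as multiplication by the variable. A good pair has
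\begin{equation}\label{eq:notin}
H^{-1}c\notin Q,
\end{equation}
since otherwise $H^{-1}c=SBH^{-1}c=Sc=0$.

\begin{lemma}\label{lem:batch}
Let $t<q$. Fix $c$, $B$, and $Q_+=Q\oplus Z$ with $\dim Q\le tD$ and $\dim Z\le D$. For $\mu_{Q,B}$-almost every $H$, if $(H,Q)$ is good at depth $t$, then $(H,Q_+)$ is good at depth $t+1$.
\end{lemma}

\begin{proof}
Condition (G2) depends only on $c$, $Q$, and $B$, so assume it and fix $S$. Let $\mathcal F$ be the open part of the fiber on which (G1) holds. Put $V'=V+Z$, and extend $S$ by zero on a complement of $V$ in $V'$. For $v\in V'$, define the vector polynomial
\[
\pi_v(\lambda)=(I-BS)(I-\lambda S)^{-1}v=(I-BS)\sum_{d=0}^t\lambda^dS^dv .
\]
It has two properties:
\begin{equation}\label{eq:pi}
\pi_v\equiv0\ \Longrightarrow\ v=0,\qquad\qquad v\in(\lambda-B)Q\ \Longrightarrow\ \pi_v(\lambda)=0 .
\end{equation}
For the first, the last nonzero vector $S^dv$ is a coefficient of $\pi_v$. For the second, use $(\lambda-B)u=-(I-\lambda S)Bu$ and $(I-BS)Bu=0$ for $u\in Q$.

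Fix a group $a$ and $Z'\in\{0,Z\}$, and consider the linear map
\[
M(H):V'\times Z'\to\R^n,\qquad M(H)(v,z)=\Pi_a(v+Hz).
\]
We will show that $M(H)$ is injective for almost every $H\in\mathcal F$. It is analytic in $H$, so its rank is locally constant outside a null set. Take $H$ outside this set, and suppose that $(v,z)\ne0$ lies in the kernel. By constancy of the rank, $(v,z)$ extends to a smooth family of kernel vectors. Differentiating this family shows that, for every tangent vector $X$ of $\mathcal F$,
\begin{equation}\label{eq:range}
\dot M(v,z)\in\operatorname{range}M(H)\subseteq E^a,
\end{equation}
where the dot denotes the derivative in direction $X$.

Differentiating $H\Pi_a=\Pi_aH$ gives $P_j\dot\Pi_aP_k=P_jXP_k/(\lambda_j-\lambda_k)$ for $j\in I_a$ and $k\notin I_a$. Since $\Pi_a(v+Hz)=0$, we obtain for $j\in I_a$
\[
P_j\dot M(v,z)=P_jXr_j,\qquad r_j=z+\sum_{k\notin I_a}\frac{P_k(v+Hz)}{\lambda_j-\lambda_k},\qquad(\lambda_j-H)r_j=v+\lambda_jz .
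\]
Take $X$ from Lemma~\ref{lem:tangent} with $e\in E_j$. Then $\dot M(v,z)=(\zeta^\T r_j)e$. If some $\zeta\perp Q+E^a$ has $\zeta^\T r_j\ne0$, then \eqref{eq:range} gives $E_j\subseteq\operatorname{range}M(H)$. Otherwise $r_j\in Q+E^a$, and applying $\lambda_j-H$ gives
\begin{equation}\label{eq:alt}
v+\lambda_jz\in(\lambda_j-B)Q+E^a .
\end{equation}
The rank of $M(H)$ is at most $\dim V'+\dim Z-1\le2(t+1)D$. By \eqref{eq:groups}, the indices $j\in I_a$ with $E_j\not\subseteq\operatorname{range}M(H)$ therefore have total weight greater than $(t+1)D$. Hence \eqref{eq:alt} holds for at least $t+2$ indices. We now derive a contradiction in each case.

\emph{Case $Z'=0$.} For each such $j$, we have $v\in v_j+E^a$ with $v_j\in(\lambda_j-B)Q\subseteq V$. By (G1) for another group, $V\cap E^a=0$. Hence all the $v_j$ equal one vector $v^\circ$. By \eqref{eq:pi}, the polynomial $\pi_{v^\circ}$ has more than $t$ roots, so $v^\circ=0$. Thus $v\in E^a$, and $\Pi_av=0$ gives $v=0$, a contradiction. Consequently, all four $\Pi_a$ are injective on $V'$ for almost every $H\in\mathcal F$.

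\emph{Case $Z'=Z$.} By the first case we may assume $V'\cap E^a=0$. Then \eqref{eq:alt} becomes $v+\lambda_jz\in(\lambda_j-B)Q$. By \eqref{eq:pi}, the polynomial
\[
\pi_v(\lambda)+\lambda\pi_z(\lambda)=(I-BS)v+\lambda\,\pi_{Sv+z}(\lambda)
\]
has at least $t+2$ roots. Its degree is at most $t+1$, so it vanishes identically. Thus $v=BSv$ and $z=-Sv\in Q\cap Z=0$. Hence $v=0$ as well, a contradiction.

For almost every $H\in\mathcal F$, the new space of known vectors is therefore the direct sum $V'\oplus HZ$, and it satisfies (G1). Extend $S$ by $S(Hz)=z$ for $z\in Z$. The extended map takes values in $Q_+\subseteq V'$, so $S^{t+2}=0$. This proves (G2) at depth $t+1$.
\end{proof}

\subsubsection*{From rounds to batches}

Reveal all data other than $H_1$ and $H_2$ in advance, including every $c_i$. Divide the rounds into blocks of length $D$. Within a block, the queries of agent $1$ cannot depend on the answers that agent $2$ obtains in that block, and conversely. We may therefore reorder the queries into $q$ \emph{phases}. For each block, one phase contains the queries of agent $1$ and the next contains those of agent $2$. In the last phase, agent $1$ queries its own output.

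Let $Q_t$ be the span of all queries in the first $t$ phases, with $Q_0=0$. After phase $t$, reveal $B_t=H|_{Q_t}$. All three matrices $H$, $H_1$, and $H_2$ are then known on $Q_t$. By orthogonalizing queries and adding extra ones, we may assume that each phase makes exactly $D$ queries in new orthonormal directions. The output of agent $1$ lies in $Q_q$.

\begin{lemma}\label{lem:dom}
For each $t<q$, the law of $(H,c,Q_1,\dots,Q_{t+1})$, restricted to the event $H\in\Orb_{Q_t}$, is at most
\begin{equation}\label{eq:dom}
\mu_{Q_t,B}(dH)\ \theta_t(dB,dc,dQ_1,\dots,dQ_{t+1})
\end{equation}
for some measure $\theta_t$. The mass of $\theta_t$ is bounded, and its support lies in a compact set, uniformly over all algorithms.
\end{lemma}

\begin{proof}
When the subspace on which a matrix is known grows from $Q$ to $Q'$, the new information is its component in $\Sym_Q\cap\Sym_{Q'}^\perp$. Record this component in orthonormal coordinates chosen measurably from the past. Let $\tau_t$ consist of the data revealed in advance and all such coordinates from the first $t$ phases. It lies in a Euclidean space whose dimension does not depend on the algorithm.

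Let $i\in\{1,2\}$ be the agent that is active in phase $t+1$, and let $G$ be the component of $H_i$ in $\Sym_{Q_t}$. We claim that, on the event $H\in\Orb_{Q_t}$, the reference measure factors as
\[
d\tau_t\ \mu_{Q_t,B_t}(dH)\ dG .
\]
For $t=0$ this is its definition. For the inductive step, each query to $H_i$ splits a Lebesgue factor off $dG$, by Fubini's theorem. These answers determine $Q_{t+1}$. Revealing $B_{t+1}$ then splits off another Lebesgue factor, by (F1). Finally, for fixed $H$ and $\tau_{t+1}$, passing from the unknown component of $H_1$ to that of $H_2$, or back, is a reflection followed by a translation. It therefore preserves Lebesgue measure. This proves the claim.

The variables $B_t,c,Q_1,\dots,Q_{t+1}$ are functions of $(\tau_t,G)$ alone. The density is bounded, and on its support $(\tau_t,G)$ lies in a ball whose radius does not depend on the algorithm. Let $\theta_t$ be the image of Lebesgue measure on that ball, multiplied by the bound on the density.
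\end{proof}

\subsubsection*{Completion of the proof}

Suppose that the theorem fails. Then there are $\delta>0$, tolerances $\epsilon_k\to0$, and algorithms for which $\operatorname{dist}(H^{-1}c,Q_q)\le\epsilon_k$ with probability at least $\delta$. The laws of $(H,c,Q_1,\dots,Q_q)$ are supported in a common compact set. Pass to a subsequence along which these laws and all the measures $\theta_t$ converge weakly.

Under the limit law, $H^{-1}c\in Q_q$ has probability at least $\delta$. The marginal law of $(H,c)$ is unchanged. By (F2), the domination \eqref{eq:dom} still holds on the open set $\{H\in\Orb_{Q_t}\}$.

Since $c$ has a density given $H$, the pair $(H,Q_0)$ is almost surely good at depth $0$. By Lemma~\ref{lem:batch} and \eqref{eq:dom}, the event that $(H,Q_t)$ is good at depth $t$ while $(H,Q_{t+1})$ is not good at depth $t+1$ has probability zero. (These events are semialgebraic, hence measurable.) So $(H,Q_q)$ is almost surely good at depth $q$. By \eqref{eq:notin}, $H^{-1}c\notin Q_q$ almost surely, which is a contradiction. \qed

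\subsection{Proof of Theorem~\ref{thm:other}}

Again let agents $1$ and $2$ be at distance $D$.

\emph{Part (a).} Reveal everything except $H_2$. The output $\hat x$ of agent $1$ is then a function of at most $n-1$ adaptive products with $H$. Let $Q$ be the span of the queries made so far. For $z\notin Q$, the conditional law of $Hz$ has a density on a translate of $Q^\perp$.

Almost surely $c\ne0$, so initially $c\notin HQ$. A new query $z$ can destroy this property only if $Hz\in HQ+\R c$. Positive definiteness gives $HQ\cap Q^\perp=0$, so $HQ+\R c$ meets the translate in at most a line. This is a null set as long as $\dim Q\le n-2$. Hence $c\notin HQ$ after all the queries. If $\hat x\in Q$, the output is wrong. If $\hat x\notin Q$, then $H\hat x$ has no atoms, and the output is wrong almost surely.

\emph{Part (b).} Centralized CG with one tree summation per step is a deterministic span method that takes $O(mD)$ rounds. Sending the columns of $H$ up the tree in a pipeline takes $O(n+D)$ rounds. This proves the upper bounds. Theorem~\ref{thm:lower} gives the lower bound $\Omega(D)$ in both classes.

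For the remaining lower bounds, let $1\le k\le m$. Let $A$ be an irreducible symmetric tridiagonal $k\times k$ matrix whose eigenvalues are $\lambda_1,\dots,\lambda_k$. Let $\Lambda$ be diagonal with the other $n-k$ eigenvalues, counted with multiplicity. Cholesky factorization gives $A=\sum_jl_jl_j^\T$, with $l_j$ supported on coordinates $j$ and $j+1$. In an orthonormal basis $e_1,\dots,e_n$, set
\[
H_1=\sum_{j\text{ odd}}l_jl_j^\T\oplus\Lambda,\qquad H_2=\sum_{j\text{ even}}l_jl_j^\T\oplus0,\qquad c_1=e_1,
\]
and let all other data be zero. Every $f_i$ is convex, and $e_k^\T x^\star\ne0$ because $A$ is irreducible.

Order the queries into $p=2\lceil T/D\rceil$ alternating phases as in Appendix~C, and suppose that $p+1<k$. The Hessian that is active in phase $t$ preserves $\spn(e_1,\dots,e_{t+1})$. A span method therefore outputs a vector orthogonal to $e_k$. Taking $k=m$ shows that it needs $T\ge(m-3)D/2$.

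Against a deterministic algorithm, choose the basis during the execution. Fix $e_1$ initially. At the start of phase $t$, fix $e_{t+1}$ orthogonal to all vectors fixed so far. Whenever a query of agent $1$ or $2$, or the output of agent $1$, has a component outside their span, take its direction as the next unused vector among $e_{k+1},\dots,e_n$. All answers are then determined by the vectors already fixed. If $2T+1\le n-k$, we never run out of vectors, and the output is orthogonal to $e_k$. Hence an exact algorithm needs
\[
T\ge\tfrac12\min\{(k-3)D,\ n-k-1\}.
\]
Taking $k=\min\{m,\lceil n/2\rceil\}$ and combining with $T=\Omega(D)$ gives $T=\Omega(D+\min\{n,mD\})$. \qed

\end{document}
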